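# The Cost of Smoothness in Subspace Diffusion over Geometric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion strategies for subspace constrained multitask learning attain the centralized steady-state error as the step-size tends to zero. We determine how small the step-size has to be in their motivating application, where agents in $D$ dimensions communicate within a radius $r$ and the tasks are spanned by $p$ polynomials or low-frequency modes. For small $r$, the best spectral gap of a combination matrix and the largest step-size compatible with centralized performance are both $r^{\Theta(p^{1/D})}$. The error lower bound holds for every sequence of combination matrices, including non-symmetric, time-varying and random ones, and extends to the Laplacian eigenvectors of a random geometric graph. We then remove the obstruction. On the same network, with two model-sized broadcasts per iteration, a modified exact diffusion algorithm approaches the centralized error for step-sizes well below $r^{2D+2}$, whatever the value of $p$.

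## 1. Introduction

Let each of $K$ agents observe random data $\boldsymbol x_k$ and assess a model $w_k\in\mathbb R^M$ through a risk $J_k(w_k)$. Working alone, agent $k$ would seek the minimizer $w_k^o$ of its own risk. Consensus learning pools the data, but forces all agents to use one model. Subspace constrained learning lies between these two options:

$$
w^\star=\arg\min_{w=\mathrm{col}\{w_k\}}\ \sum_{k=1}^K J_k(w_k)\quad\text{subject to } w\in\mathcal R(\mathcal U),\qquad \mathcal U=U\otimes I_M. \tag{1}
$$

Here $U\in\mathbb R^{K\times p}$ has orthonormal columns, and $\mathcal R(\cdot)$ denotes the range. When the local models obey the constraint and the data are of equal quality, a central processor reduces the error by a factor $K/p$.

Wadehra, Nassif and Vlaski [1] introduce exact subspace diffusion for (1) and state that its error matches this benchmark to first order in the step-size $\mu$. That limit is taken for a fixed network and a given combination matrix. An adaptive network, however, runs at a positive step-size, which sets its response time $1/\mu$. We ask how much of the gain $K/p$ is available at that step-size, under the best choice of combination matrices, when tasks vary smoothly in space.

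## 2. Problem Formulation and Related Works

### 2.1 Network Model

Agent $k$ sits at $z_k\in[0,1]^D$. Its neighborhood is $\mathcal N_k=\{\ell:\|z_k-z_\ell\|_\infty\le r\}$, where $0<r\le1$.

Put $q=\lceil 2/r\rceil$ and divide the cube into $q^D$ *cells* of side $1/q\in[r/3,r/2]$. We identify a cell $Q$ with the agents in it, and write $Q^+$ for the union of their neighborhoods. A *pair* is the union of two cells sharing a face. All agents in a pair are neighbors.

For a set of agents $S$ and $f\in\mathbb R^K$, let

$$
\|f\|_S^2=\sum_{k\in S}|f_k|^2,\qquad \delta_S(f)=\min_{u\in\mathcal R(U)}\|f-u\|_S^2 .
$$

Positive constants $c,C$ depend only on $D$ and may change between occurrences. We write $\asymp$ for equality up to such constants. We assume that $p$ exceeds a constant depending on $D$.

### 2.2 Subspace Models

We study three standard choices of $\mathcal R(U)$.

- **(P)** Polynomials of total degree less than $m$, sampled at the $z_k$. Here $m\asymp p^{1/D}$.
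- **(F)** The first $p$ cosine modes or real Fourier modes of the cube, ordered by Laplace eigenvalue and sampled at the $z_k$.
- **(G)** The eigenvectors for the $p$ smallest eigenvalues of the graph Laplacian with weights $\eta(\|z_k-z_\ell\|_2/h)$. The profile $\eta$ is bounded, non-increasing, positive near zero, and zero beyond one. In this model, positions are random and all distances are taken on the torus.

Model (G) is the type of subspace simulated in [1], with the square replaced by a torus.

### 2.3 Combination-Based Algorithms

Fix $0<\mu\le1/2$. Let $\boldsymbol\psi_i$ result from $E$ local stochastic gradient steps of size $\mu/E$, started at $\boldsymbol w_{i-1}$. From a deterministic $\boldsymbol\psi_0=\boldsymbol w_0$, consider

$$
\boldsymbol w_i=\mathcal B_i\big(\boldsymbol\psi_i+\kappa(\boldsymbol w_{i-1}-\boldsymbol\psi_{i-1})\big),\qquad \kappa\in\{0,1\}. \tag{2}
$$

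A matrix $\mathcal B$ is *admissible* if $\mathcal B\mathcal U=\mathcal U$ and its $(k,\ell)$ block vanishes for $\ell\notin\mathcal N_k$. An admissible $\mathcal A$ is *valid* if it is symmetric and $\lambda_{\mathcal A}=\|\mathcal A-\mathcal U\mathcal U^{\mathsf T}\|<1$. Let $\gamma^\star$ be the supremum of $1-\lambda_{\mathcal A}$ over valid matrices, or zero if there is none.

For valid $\mathcal A$, the choice $\kappa=1$, $\mathcal B_i=(I+\mathcal A)/2$ is exact subspace diffusion [1]. The choice $\kappa=0$, $E=1$, $\mathcal B_i=\mathcal A$ is the approximate projection algorithm of [2].

Combination matrices for subspaces go back to [3], and are usually designed numerically [2–4]. Necessary degree and edge counts for decentralized projection appear in [5, 6]. The convergence results of [7], and the complexity bounds for coupled constraints in [8], treat the relevant spectral quantities as given. For consensus on a random geometric graph, the best averaging matrix has a gap of order $r^2$ [9]. We know of no corresponding result for the subspaces above. This paper establishes the following.

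- For (P) and (F), we bound the best error of (2) from both sides at every step-size, uniformly in $p$. For (P) with valid matrices, we find the exact exponents (Theorem 1).
- For (G), where the basis is itself random and irregular, we show that the gap and the critical step-size obey the same law $r^{\Theta(p^{1/D})}$ (Theorem 2).
- We give an algorithm outside the class (2) whose step-size requirement does not deteriorate with $p$ (Theorem 3).

## 3. Algorithm Development

We first construct a combination matrix that will match the lower bounds. Let $\Pi_S$ be the orthogonal projector onto vectors that vanish outside $S$ and agree on $S$ with an element of $\mathcal R(U)$.

Along each axis, cells can be grouped into consecutive pairs in two ways, possibly leaving single cells at the ends. This gives $2D$ partitions of the agents, and each pair occurs in one of them. Let $B_0$ be the average of $\sum_S\Pi_S$ over these partitions. Then $B_0\otimes I_M$ is admissible, $0\preceq B_0\preceq I$, and

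$$
\operatorname{rank}B_0\le pq^D,\qquad f^{\mathsf T}(I-B_0)f\ge\frac1{2D}\sum_{\text{pairs }S}\delta_S(f). \tag{3}
$$

The rank bound holds because every vector in the range agrees on each cell with an element of $\mathcal R(U)$. In (2) we use

$$
\mathcal B=\Big(B_0+\tfrac1{2K}(I-B_0)\Big)\otimes I_M. \tag{4}
$$

The small shift ensures that $\mathcal B$ and $2\mathcal B-I$ are valid whenever $B_0\otimes I_M$ is.

The weakness of (2) will turn out to be that many signals outside $\mathcal R(U)$ look, within every neighborhood, like signals inside it. This can be avoided by diffusing coefficients instead of models. Each cell keeps a coefficient vector $\boldsymbol\vartheta_Q\in\mathbb R^{pM}$, with one block of length $M$ stored at each of $p$ of its agents. The cells then run the consensus version of exact diffusion [10].

Let $\mathcal U_k$ be the $k$-th block row of $\mathcal U$. Let $W=I-L_{\rm grid}/(8D)$, where $L_{\rm grid}$ is the Laplacian of the grid of cells.

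> **Algorithm 1: Exact Coefficient Diffusion.** Initialize $\boldsymbol\psi_{Q,0}=\boldsymbol\vartheta_{Q,0}$ and $\boldsymbol w_{k,0}=\mathcal U_k\boldsymbol\vartheta_{Q,0}$ for $k\in Q$. For $i\ge1$:
>
> 1. Broadcast the stochastic gradients and set $\boldsymbol\psi_{Q,i}=\boldsymbol\vartheta_{Q,i-1}-\mu q^D\sum_{k\in Q}\mathcal U_k^{\mathsf T}\widehat{\nabla J}_k(\boldsymbol w_{k,i-1})$.
> 2. Set $\boldsymbol\phi_{Q,i}=\boldsymbol\vartheta_{Q,i-1}+\boldsymbol\psi_{Q,i}-\boldsymbol\psi_{Q,i-1}$.
> 3. Broadcast the blocks of $\boldsymbol\phi_{Q,i}$. Set $\boldsymbol\vartheta_{Q,i}=\sum_{Q'}W_{QQ'}\boldsymbol\phi_{Q',i}$ and $\boldsymbol w_{k,i}=\mathcal U_k\boldsymbol\vartheta_{Q,i}$ for $k\in Q$.

Every agent hears all adjacent cells, so it can form $\boldsymbol w_{k,i}$ directly from the second broadcast. It therefore sends at most two vectors of length $M$ per iteration.

## 4. Convergence Analysis

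**Assumption 1 (Data).** Each $J_k$ is quadratic, with Hessian $0\prec H_k\preceq I$. The matrices $\mathcal B_i$ are admissible and independent of the data. The stacked gradient noise has finite second moments given these matrices. Given also the past, it has zero mean and covariance at least $\sigma^2I$, where $\sigma>0$.

After scaling, this includes the regression model simulated in [1]. Our lower bounds hold under Assumption 1. We show that they are tight in the *reference model*, where $\widehat{\nabla J}_k(w_k)=w_k-\boldsymbol x_k$, the samples are independent with mean $w_k^o$ and covariance $\sigma^2I$, and $\mathrm{col}\{w_k^o\}\in\mathcal R(\mathcal U)$.

We express the error as an effective number of modes:

$$
p_{\rm eff}=\frac{2E-\mu}{\mu\sigma^2M}\,\limsup_{i\to\infty}\mathbb E\|w^\star-\boldsymbol w_i\|^2 .
$$

In the reference model, $p_{\rm eff}=K$ without cooperation, and $p_{\rm eff}=p$ for the centralized choice $\mathcal B_i=\mathcal U\mathcal U^{\mathsf T}$.

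### 4.1 Slow Modes

Define the quadratic form

$$
\mathcal M(f)=\sum_Q\delta_{Q^+}(f),
$$

and let $N(\varepsilon)$ be the number of its eigenvalues that are at most $\varepsilon^2$. This counts the directions that are locally almost indistinguishable from $\mathcal R(U)$. Always $N(\varepsilon)\ge p$. The first lemma shows that gradient noise accumulates in these directions, however the combination matrices are chosen.

**Lemma 1 (Cost of slow modes).** If $N(\varepsilon)>p$, then $\gamma^\star\le2\varepsilon$. Under Assumption 1, recursion (2) satisfies

$$
p_{\rm eff}\ge N(\mu^3/12)/96 .
$$

*Proof.* Take the span of the eigenvectors counted by $N(\varepsilon)$, and let $\Phi$ hold an orthonormal basis of its tensor product with $\mathbb R^M$. It has $d=MN(\varepsilon)$ columns. Let $\Phi_Q$ be the residual of the least-squares fit of $\Phi$ by $\mathcal U$ on the rows in $Q^+$. Then $\sum_Q\Phi_Q^{\mathsf T}\Phi_Q\preceq\varepsilon^2I$.

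For admissible $\mathcal B$, the rows of $(I-\mathcal B)\Phi$ in $Q$ equal $(I-\mathcal B)_{Q,Q^+}\Phi_Q$. For a valid matrix, this gives $\|(I-\mathcal A)\Phi\|\le2\varepsilon$. If $N(\varepsilon)>p$, the range of $\Phi$ contains a unit vector orthogonal to $\mathcal U$, which proves the first claim. For a general admissible matrix, treating $I$ and $\mathcal B$ separately gives

$$
\|(I-\mathcal B)\Phi\|_F\le\varepsilon\big(\sqrt d+\|\mathcal B\|_F\big). \tag{5}
$$

Now set $\varepsilon=\mu^3/12$ and $T=\lceil1/\mu\rceil$, so that $\varepsilon\le T^{-5/2}/4$. The local updates take the form

$$
\boldsymbol\psi_i=\mathcal G\boldsymbol w_{i-1}+b+\boldsymbol n_i,\qquad \mathcal G=\big(I-\tfrac\mu E\,\mathrm{diag}\{H_k\}\big)^E ,
$$

where $b$ is constant and $0\preceq I-\mathcal G\preceq\mu I$. The $\boldsymbol n_i$ are martingale differences with covariance at least $s^2I$, where $s^2=\mu^2\sigma^2/(4E)$.

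Let $F_{i,t}$ be the matrix multiplying $\boldsymbol n_t$ in $\boldsymbol w_i$. Then $F_{i,i}=\mathcal B_i$ and

$$
\mathbb E\|w^\star-\boldsymbol w_i\|^2\ge s^2\sum_{t\le i}\mathbb E\|F_{i,t}\|_F^2 . \tag{6}
$$

Suppose that the sum in (6) is at most $\alpha Td$ for all large $i$, with $\alpha<1/36$. Then $\mathbb E\|\mathcal B_i\|_F^2\le Td$. By (5), the matrices $R_i=(I-\mathcal B_i)\Phi$ satisfy

$$
(\mathbb E\|R_i\|_F^2)^{1/2}\le2\varepsilon\sqrt{Td}\le\frac{\sqrt d}{2T^2}.
$$

Relabel $T$ consecutive large times as $1,\dots,T$. Drive the recursion from the zero state, with $b=0$, by the matrix inputs

$$
Y_t=\big(tI-(t-1)\mathcal G\big)\Phi+(t-1)\mathcal GR_{t-1}+\kappa\sum_{1\le j<t}jR_j
$$

in place of $\boldsymbol n_t$. Substitution shows by induction that

$$
\psi_t=t\Phi+\kappa\sum_{1\le j<t}jR_j,\qquad w_t=\mathcal B_t(t\Phi)=t(\Phi-R_t).
$$

Consequently $T(\Phi-R_T)=\sum_{t=1}^TF_{T,t}Y_t$.

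Since $\|tI-(t-1)\mathcal G\|\le2$, we have $\mathbb E\|Y_t\|_F^2\le9d$. Taking the Frobenius inner product with $\Phi$, and using $\|\Phi\|=1$ and Cauchy–Schwarz, yields

$$
\frac{Td}2\le\sum_{t=1}^T\mathbb E\big[\|F_{T,t}\|_F\|Y_t\|_F\big]\le\sqrt{\alpha Td}\,\sqrt{9Td}.
$$

This contradicts $\alpha<1/36$. The upper limit of (6) is therefore at least $s^2Td/36\ge\mu\sigma^2d/(144E)$. Finally, $2E-\mu\ge3E/2$. ∎

No bound on $\|\mathcal B_i\|$ was assumed, because a small steady-state error supplies one. For a fixed symmetric matrix, the error can be computed mode by mode.

**Lemma 2 (Modal errors).** In the reference model, let $\mathcal B_i=\mathcal B$ be symmetric and admissible, with spectrum in $(-1,1]$ if $\kappa=0$ and in $[0,1]$ if $\kappa=1$. Then $p_{\rm eff}=M^{-1}\sum_\beta g(\beta)$, summed over its eigenvalues, where $g\ge0$, $g(1)=1$, and

$$
g(\beta)\le\min\Big\{1,\ 4\beta^2,\ \frac\mu{1-\beta}\Big\}\ \text{ for }\beta\ge0,\qquad g(\beta)\ge\frac1{12}\ \text{ for }\beta\ge1-\mu .
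$$

*Proof.* Put $a=(1-\mu/E)^E$, so that $\mu/2\le1-a\le\mu$. Along an eigenvector, the error obeys

$$
e_i=\beta(ae_{i-1}+n_i)\quad(\kappa=0),\qquad e_i=\beta\big((1+a)e_{i-1}-ae_{i-2}+n_i-n_{i-1}\big)\quad(\kappa=1).
$$

The noise is white, with variance $(1-a^2)\mu\sigma^2/(2E-\mu)$. Both recursions are stable, except for the second at $\beta=1$, where the initialization reduces it to the first. Their stationary variances give $g(\beta)=b_\kappa\,(1-a)/(1-a\beta)$, with

$$
b_0=\frac{\beta^2(1+a)}{1+a\beta},\qquad b_1=\frac{2\beta^2(1+a)}{1+\beta+2a\beta}.
$$

For $\beta\in[0,1]$, both factors lie between $\beta^2$ and $\min\{1,4\beta^2\}$. The stated bounds follow. ∎

### 4.2 Performance under Sampled Bases

This subsection concerns (P) and (F).

**Assumption 2 (Regular deployment).** For a sufficiently small constant $c_0=c_0(D)$, every axis-parallel cube in the domain of side $s\ge c_0rp^{-1/D}$ contains between $Ks^D/2$ and $2Ks^D$ agents.

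This holds on a lattice once $Kr^D\ge Cp$. It holds with high probability under uniform placement once $Kr^D\ge Cp\log K$.

Obtain $y_k$ from $z_k$ by applying to each coordinate the map $t$, $\cos\pi t$ or $\cos2\pi t$, for polynomials, cosines and Fourier modes respectively. In each case, $\mathcal R(U)$ contains all polynomials in $y_k$ of total degree less than some $m\asymp p^{1/D}$. Define the plane waves $f_\xi=\mathrm{col}\{\exp(\mathrm i\,\xi\cdot y_k)\}$.

**Lemma 3 (Counting slow modes).** Let $\mathcal C\succeq0$ be a $KM\times KM$ matrix with $\mathcal C\mathcal U=0$. Suppose that, for every $\xi\in\mathbb R^D$ and every coordinate vector $e_j\in\mathbb R^M$,

$$
(f_\xi\otimes e_j)^*\,\mathcal C\,(f_\xi\otimes e_j)\le K\,(Cr\|\xi\|_\infty/m)^{2m}. \tag{7}
$$

Under Assumption 2, for $0<\gamma\le1$, at least $cMpr^{-D}\gamma^{D/(2m)}$ eigenvalues of $\mathcal C$ are at most $\gamma$.

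*Proof.* Let $\Omega$ be the set of agents in $[1/8,3/8]^D$. Then $|\Omega|\ge cK$, and $z\mapsto y$ is bi-Lipschitz on this cube.

Put $\omega=c_1m\gamma^{1/(2m)}/r$. Choose $c_1$ so small that $1/\omega\ge c_0rp^{-1/D}$, and that the right side of (7) is at most $\gamma|\Omega|/2$ for $\|\xi\|_\infty\le2\omega$. It suffices to find $cM\omega^D$ eigenvalues. The kernel provides them if $\omega<1$, so assume $\omega\ge1$.

Draw the coordinates of $\xi$ independently, each as a sum of two independent uniform variables on $[-\omega,\omega]$. Draw $j$ uniformly. Let $f=f_\xi\otimes e_j$, and let $f_\Omega$ be its restriction to $\Omega$. Then $\mathbb Ef_\Omega f_\Omega^*=\Gamma\otimes I_M/M$, where

$$
\Gamma_{k\ell}=\prod_{t=1}^D\Big(\frac{\sin\omega(y_k-y_\ell)_t}{\omega(y_k-y_\ell)_t}\Big)^2 .
$$

Summing a row over cubes of side $1/\omega$ gives $\|\Gamma\|\le CK\omega^{-D}$.

The squared distance from $f$ to the span of the eigenvectors being counted is at most $|\Omega|/2$. Let $\Pi$ project onto the restriction of that span to $\Omega$. Since $\|f_\Omega\|^2=|\Omega|$,

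$$
|\Omega|/2\le\mathbb E\|\Pi f_\Omega\|^2\le\operatorname{rank}(\Pi)\,\frac{CK}{M\omega^D}.
$$

Hence the span has dimension at least $cM\omega^D$. ∎

For the opposite direction, we use a result of Madych and Nelson [11, Lemma 1]. There is a constant $C$ with the following property. If a box is divided into $\lceil Cn\rceil^D$ equal sub-boxes and one point is chosen in each, then every polynomial of degree less than $n$ is bounded on the box by $e^{2DCn}$ times its largest absolute value at those points.

**Lemma 4 (Growth).** Under Assumption 2, there is an integer $n\asymp p^{1/D}$, equal to $m$ in model (P), such that the following holds. For every function $v$ in the model, every cell $Q$, and every point $z$ of the domain within distance $2\ell/q$ of $Q$, where $\ell\ge1$,

$$
|v(z)|^2\le C^n\ell^{2n-2}\,\frac{q^D}K\,\|v\|_Q^2 . \tag{8}
$$

*Proof.* In model (P), subdivide $Q$ as above. Each sub-box contains at least $cK(qn)^{-D}$ agents. Choose in each the agent with the smallest $|v|$. The cited result then bounds $\sup_Q|v|^2$ by $C^nq^DK^{-1}\|v\|_Q^2$. Chebyshev's polynomial growth bound, applied on the line from the center of $Q$ to $z$, multiplies the supremum of $|v|$ by at most $(C\ell)^{n-1}$.

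In model (F), $v$ is a trigonometric polynomial in $\pi z$ of degree $n_0\le Cp^{1/D}$ in each variable. Substitute $t_j=\tan(\pi(z_j-\frac12)/2)\in[-1,1]$. This map is bi-Lipschitz and takes boxes to boxes. The function $v\prod_j(1+t_j^2)^{n_0}$ is a polynomial of degree less than $n=2Dn_0+1$, and the extra factor lies in $[1,2^n]$. The same argument applies. ∎

In particular, the sampled functions do span a space of dimension $p$.

**Theorem 1 (Optimal performance of subspace diffusion).** Consider (P) or (F) under Assumption 2. The following statements hold for all $M$, $E$, $\kappa$ and $0<\mu\le1/2$.

(a) Under Assumption 1, every sequence of admissible matrices has

$$
p_{\rm eff}\ge c\,p\,\big(1+r^{-D}\mu^{C/p^{1/D}}\big). \tag{9}
$$

(b) In the reference model, the fixed matrix (4) has

$$
p_{\rm eff}\le C\,p\,\big(1+r^{-D}\mu^{c/p^{1/D}}\big).
$$

(c) The optimal gap satisfies $(cr)^{Cp^{1/D}}\le\gamma^\star\le(Cr)^{cp^{1/D}}$.

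(d) In model (P), $(cr)^{2m}\le\gamma^\star\le(Cr)^{2m}$. Moreover, in the reference model, with $\mathcal B_i=\mathcal A$ for $\kappa=0$ and $\mathcal B_i=(I+\mathcal A)/2$ for $\kappa=1$,

$$
\inf_{\mathcal A\text{ valid}}p_{\rm eff}\asymp p\,\big(1+r^{-D}\mu^{D/(2m)}\big).
$$

*Proof. Limits for all matrices.* On $Q^+$, approximate $f_\xi$ by its Taylor polynomial in $y$ of degree $m-1$. The error is at most $(Cr\|\xi\|_\infty)^m/m!$. Each agent belongs to at most $C$ of the sets $Q^+$. Hence the matrix of $\mathcal M$ satisfies (7) with $M=1$, and Lemma 3 gives

$$
N(\varepsilon)\ge cpr^{-D}\varepsilon^{D/m},\qquad 0<\varepsilon\le1 .
$$

Together with $N(\varepsilon)\ge p$ and Lemma 1, this proves (a). Taking $\varepsilon=(Cr)^m$ makes $N(\varepsilon)>p$, which proves the upper bound in (c). That bound is trivial when $Cr>1$.

*Spectrum of $B_0$.* Fix an integer $1\le\ell\le q$. Group the cells into at most $(q/\ell)^D$ rectangular blocks, with between $\ell$ and $2\ell$ cells per side.

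Given $f$, let $v_Q$ and $v_S$ be its least-squares fits on a cell $Q$ and on a pair $S=Q\cup Q'$. On $Q$, the difference $v_Q-v_S$ is the orthogonal projection of $f-v_S$. Therefore

$$
\|v_Q-v_S\|_Q^2\le\delta_S(f). \tag{10}
$$

Write $\|\cdot\|_\infty$ for the supremum over one block. For a pair inside the block, (8) and (10) give

$$
\|v_Q-v_{Q'}\|_\infty^2\le C^n\ell^{2n-2}q^DK^{-1}\delta_S(f).
$$

Join every two cells of the block by a path that corrects one coordinate at a time, in a fixed order. Each path has at most $C\ell$ steps, and each pair is used by at most $C\ell^{D+1}$ paths. By Cauchy–Schwarz and averaging, some cell $Q_0$ of the block satisfies

$$
\sum_Q\|v_Q-v_{Q_0}\|_\infty^2\le C\ell^2\sum_{\text{pairs }Q\cup Q'}\|v_Q-v_{Q'}\|_\infty^2 ,
$$

where both sums are within the block. Fit $f$ on the block by $v_{Q_0}$. Since $|Q|\le2Kq^{-D}$ and $\sum_Q\delta_Q(f)\le\sum_{\text{pairs}}\delta_S(f)$, inequality (3) yields

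$$
\sum_{\text{blocks }V}\delta_V(f)\le(C\ell)^{2n}f^{\mathsf T}(I-B_0)f .
$$

The left side equals $\|f\|^2$ on a subspace of codimension at most $p(q/\ell)^D$. Thus at most that many eigenvalues of $I-B_0$ lie below $(C\ell)^{-2n}$. The case $\ell=q$ shows that $B_0\otimes I_M$ is valid and that $\gamma^\star\ge(cr)^{2n}$. This completes (c).

For $\gamma>0$, let $N_0(\gamma)$ count the nonzero eigenvalues $\beta$ of $B_0$ with $1-\beta<\gamma$. Use the largest $\ell\le q$ with $\gamma\le(C\ell)^{-2n}$, or the rank bound in (3) if there is none. In either case,

$$
N_0(\gamma)\le p+Cpr^{-D}\gamma^{D/(2n)} .
$$

Apply Lemma 2 to (4). The zero eigenvalues of $B_0$ contribute at most $1/K$ in total. Since $n\ge D$,

$$
p_{\rm eff}\le\frac1K+\int_0^1N_0(2\mu/t)\,dt\le Cp\big(1+r^{-D}\mu^{D/(2n)}\big).
$$

This proves (b). With $n=m$, we have also proved the achievability statements in (d).

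*Exact exponents.* In model (P), let $\mathcal A$ be valid. Let $L_{k\ell}$ be the $(j,j)$ entry of the $(k,\ell)$ block of $I-\mathcal A$, and put

$$
\chi(t)=f_{t\xi}^*Lf_{t\xi}=\sum_{k,\ell}L_{k\ell}\,e^{\mathrm it\,\xi\cdot(z_\ell-z_k)} .
$$

Expand any power of $\xi\cdot z_\ell-\xi\cdot z_k$ of order less than $2m$. Every term has degree less than $m$ in one of the two positions. Since $L$ annihilates such polynomials on both sides, $\chi$ vanishes to order $2m$ at zero.

Also $|\chi|\le2K$ on the real line, and its frequencies are at most $Dr\|\xi\|_\infty$ in absolute value. Bernstein's inequality gives $|\chi^{(2m)}|\le2K(Dr\|\xi\|_\infty)^{2m}$. By Taylor's theorem, $I-\mathcal A$ itself satisfies (7).

Lemma 3 with $\gamma=(Cr)^{2m}$ now bounds the gap. With $\gamma=\mu$, it provides $cMpr^{-D}\mu^{D/(2m)}$ eigenvalues of $\mathcal B_i$ in $[1-\mu,1]$. There are also $Mp$ eigenvalues equal to one. Lemma 2 completes the proof. ∎

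Suppose that the cells never communicate with one another, and each fits the subspace to its own agents. By Lemma 2, this gives $p_{\rm eff}=pq^D\asymp pr^{-D}$. Bound (9) says that **for $\mu\ge\exp(-p^{1/D})$, no sequence of combination matrices improves on isolated cells by more than a constant factor**.

This is consistent with the limit $\mu\to0$ in [1, 2], and locates the step-sizes at which that limit applies. The exponent in (d) is the one familiar from the degrees of freedom of an order-$m$ smoothing spline [12].

### 4.3 Performance under Graph Fourier Bases

Eigenvectors of a random geometric graph converge to Fourier modes. This alone does not transfer Theorem 1, because the argument would need accuracy of order $r^m$. We instead compare the eigenvectors with polynomials at each scale separately, where a small relative error is enough.

The comparison of graph and continuum energies follows the approach of [13]. The induction over scales is modeled on Avellaneda and Lin [14], with weighted self-similar coordinates as in [15]. Related large-scale regularity on point clouds is developed in [16].

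**Assumption 3 (Random deployment).** In model (G), the $z_k$ are independent and uniform on the torus $\mathbb T^D$. The number $p$ and the profile $\eta$ are fixed. As $K\to\infty$, we have $h\to0$ and $Kh^D/\log K\to\infty$.

Constants $c_p,C_p$ may depend on $p$, $\eta$ and $D$. In this subsection, $|\cdot|$ is the Euclidean norm on $\mathbb R^D$, and $\|\cdot\|_2$ is that on $\mathbb R^K$.

Let $\epsilon\to0$ slowly, and tile the torus by equal cubes of side between $\epsilon h/2$ and $\epsilon h$. By the Chernoff bound, with probability tending to one, each contains $1\pm\epsilon$ times its expected number of agents. We work on this event.

Divide each cube into pieces of equal volume, one for each of its agents. Let $\tau(y)$ be the position of the agent owning $y$. Let $\varrho(y)=1\pm\epsilon$ be the reciprocal of $K$ times the volume of that piece. Extend the construction periodically to $\mathbb R^D$. Vectors in $\mathbb R^K$ then become periodic, piecewise constant functions. Define

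$$
\mathcal Lu(y)=\frac{c_\eta}{h^{D+2}}\int\eta\Big(\frac{|\tau(y)-\tau(y')|}h\Big)\big(u(y)-u(y')\big)\varrho(y')\,dy',\qquad c_\eta=\frac2{\int\eta(|y|)\,y_1^2\,dy}.
$$

On vectors, $\mathcal L$ is a multiple of the graph Laplacian. On functions with zero mean on every piece, it is multiplication by a function bounded below by $c_ph^{-2}$. Its spectrum on $L^2(\mathbb T^D)$ below that level therefore comes from vectors.

**Lemma 5 (Approximation at every scale).** On $L^2(\mathbb T^D)$, the resolvent of $\mathcal L$ converges in norm to that of $-\Delta$. Moreover, for each $\zeta>0$ there is $R\ge1$ such that, for large $K$, all $\rho\in[Rh,1]$ and all centers $z$:

(a) The graph has at least $c\rho^{-D}$ eigenvectors with $\mathcal L$-eigenvalue at most $\rho^{-2}$.

(b) The operator $e^{-\rho^2\mathcal L}-e^{\rho^2\Delta}$ has norm at most $\zeta$ on $L^2(\mathbb R^D,e^{-2|y-z|/\rho}dy)$.

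*Proof.* The operator $\varrho\mathcal L$ is symmetric. Up to the common normalization, the kernel of its energy form lies between

$$
(1\pm\epsilon)^2\,\eta\big(|y-y'|/h\mp2\sqrt D\,\epsilon\big),
$$

where $\eta$ is extended by $\eta(0)$ to negative arguments. Both profiles converge to $\eta$ in $L^1$.

The translation-invariant form with profile $\eta$ has Fourier multiplier

$$
\lambda_0(\xi)=c_\eta h^{-2}\int\eta(|y|)\,\big(1-\cos(h\,\xi\cdot y)\big)\,dy .
$$

It satisfies $c_p\min\{|\xi|^2,h^{-2}\}\le\lambda_0\le|\xi|^2$ and $|\lambda_0-|\xi|^2|\le C_ph^2|\xi|^4$. The multipliers of the two bounding profiles differ from $\lambda_0$ by $o(1)\min\{|\xi|^2,h^{-2}\}$. Hence the form of $\varrho\mathcal L$ is within a factor $1+o(1)$ of the form of $\lambda_0$, on both $\mathbb R^D$ and $\mathbb T^D$. The min–max principle, applied to trigonometric polynomials, gives (a).

Next, $(I+t\mathcal L)^{-1}=(\varrho+t\varrho\mathcal L)^{-1}\varrho$. Since inversion reverses the order of positive operators, on either $L^2$ space

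$$
\|(I+t\mathcal L)^{-1}-(I-t\Delta)^{-1}\|\le o(1)+C_ph^2/t ,
$$

uniformly in $t>0$. This proves the resolvent convergence.

Conjugation by $\varrho^{1/2}=1+o(1)$ makes $\mathcal L$ self-adjoint and nonnegative. Also, $e^{-s}$ is a uniform limit on $[0,\infty)$ of polynomials in $1/(1+s)$. Thus the operator in (b) has arbitrarily small norm on unweighted $L^2$, once $R$ and $K$ are large.

To insert the weight, we use the method of Davies [17]. Let $\varphi(y)=-2|y-z|/\rho$. In $L^2(\varrho)$, the symmetric part of $e^\varphi\mathcal Le^{-\varphi}$ is obtained from $\mathcal L$ by multiplying its integral kernel by $\cosh(\varphi(y)-\varphi(y'))$. The kernel has range at most $2h$ and mass at most $C_ph^{-2}$, so this changes the operator by at most $C_p\rho^{-2}$ in norm.

It follows that $e^{-\rho^2\mathcal L}$ has norm at most $C_p$ on $L^2(e^{-4|y-z|/\rho}dy)$. The same is true of the Gaussian convolution $e^{\rho^2\Delta}$. By Stein–Weiss interpolation [18], the norm of an operator for the geometric mean of two weights is at most the geometric mean of its two norms. This proves (b). ∎

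Let $X$ be the Hilbert space with norm $\|u\|=\|e^{-|y|}u\|_{L^2(\mathbb R^D)}$. Fix a center $z$ and scales $\rho_j=\rho_0\theta^j$, where $0<\theta\le1/2$. Write

$$
u^{[j]}(y)=u(z+\rho_jy),\qquad U_j=\{u^{[j]}:u\in\mathcal R(U)\}.
$$

Define $S_j$ on $X$ by $S_ju^{[j]}=(e^{-\rho_j^2\mathcal L}u)^{[j+1]}$. It smooths a function at one scale and magnifies it to the next. Because $\mathcal R(U)$ is spanned by eigenvectors, $S_jU_j=U_{j+1}$ exactly.

**Lemma 6 (Local structure of the subspace).** There are integers $2\le m\le n$, both $\asymp p^{1/D}$, and constants $\theta,\rho_0,R$ depending only on $p,\eta,D$, with the following property. For large $K$, every center, and every $j$ with $\rho_j\ge Rh$,

$$
\operatorname{dist}(S_jv,U_{j+1})\le\theta^{m-1}\operatorname{dist}(v,U_j)\qquad(v\in X), \tag{11}
$$

$$
\|S_ju\|\ge\theta^n\|u\|\qquad(u\in U_j). \tag{12}
$$

Moreover, $\|u\|_{L^2([-1,1]^D)}\ge c_p\|u\|$ on $U_0$ and on each such $U_{j+1}$.

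*Proof.* Let $V_-$ and $V_+$ be the spaces of real trigonometric polynomials with integer frequencies $|\nu|<m$ and $|\nu|\le m'$, respectively. Choose $m,m'\asymp p^{1/D}$ with $m\le m'$ and $\dim V_-\le p\le\dim V_+$. Put $n=2Dm'+1$. Constants will be chosen in the order $\alpha,\theta,R,\rho_0$.

For $a\in\{m,n\}$, let $\mathcal P_a$ be the polynomials of degree less than $a$. Let $T_au\in\mathcal P_a$ be the Taylor polynomial of $e^\Delta u$ at zero. Put $Zu(y)=u(\theta y)$, so that $\|Z\|\le\theta^{-D/2}$.

By Cauchy–Schwarz, the derivatives of $e^\Delta u$ up to order $n$ are bounded at $y$ by $C_pe^{|y|}\|u\|$. Hence $T_a$ is bounded. It is invertible on $\mathcal P_a$, where it equals $e^\Delta$. Given $\theta$, choose $R$ by Lemma 5 so that $\|S_j-Ze^\Delta\|\le\theta^n$. Taylor's theorem and equivalence of norms on $\mathcal P_a$ give

$$
\|S_ju-ZT_au\|\le C_p\theta^a\|u\|,\qquad \|Zg\|\ge c_p\theta^{a-1}\|g\|\quad(g\in\mathcal P_a), \tag{13}
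$$

with constants independent of $\theta$.

We prove two properties by induction on $j$:

(I) Every $g\in\mathcal P_m$ is within $\alpha\|g\|$ of $U_j$.

(II) Every $u\in U_j$ is within $\alpha\|u\|$ of $\mathcal P_n$.

For small $\alpha$, property (I) makes $T_m\circ\mathrm{proj}_{U_j}$ a small perturbation of an invertible map on $\mathcal P_m$. Thus every $g\in\mathcal P_m$ equals $T_mu$ for some $u\in U_j$ with $\|u\|\le C_p\|g\|$. Similarly, (II) implies $\|T_nu\|\ge c_p\|u\|$ on $U_j$, as well as the last claim of the lemma.

*Induction step.* Given $g\in\mathcal P_m$, choose $u$ as above. By (13), $\|S_ju-Zg\|\le C_p\theta\|Zg\|$. Since $Z$ maps $\mathcal P_m$ onto itself, (I) holds at $j+1$ when $\theta$ is small.

Given $v\in X$, first subtract its nearest point in $U_j$. Then choose $u\in U_j$ with $T_mu=T_mv$ and $\|u\|\le C_p\|v\|$. By (13), $\|S_j(v-u)\|\le C_p\theta^m\|v\|$. This proves (11) for small $\theta$.

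For $u\in U_j$, the polynomial $ZT_nu$ has norm at least $c_p\theta^{n-1}\|u\|$, and lies within $C_p\theta^n\|u\|$ of $S_ju$. For small $\theta$, this proves both (12) and (II) at $j+1$.

*Initial scale.* The space $V_-$ contains all products of fewer than $m$ factors $\sin2\pi(y_t-z_t)$. After rescaling and normalization, these converge in $X$ to the monomials as $\rho_0\to0$.

A nonzero element of $V_+$ cannot vanish to order $n$ at $z$. Indeed, up to a nonvanishing factor it is a polynomial of degree at most $2Dm'$ in the local coordinates $e^{2\pi\mathrm iy_t}$. By compactness, the rescaled Taylor polynomial of a unit element has norm at least $c_p\rho_0^{n-1}$, while the remainder has norm at most $C_p\rho_0^n$.

For small $\rho_0$, therefore, $V_-$ satisfies (I) and $V_+$ satisfies (II), with $\alpha/2$ in place of $\alpha$. Translation invariance makes this uniform in $z$.

By the resolvent convergence in Lemma 5, unit elements of $V_-$ are within $o(1)$ of $\mathcal R(U)$ in $L^2(\mathbb T^D)$, and unit elements of $\mathcal R(U)$ are within $o(1)$ of $V_+$. For fixed $\rho_0$, that norm is equivalent to $\|u^{[0]}\|$, uniformly in $z$. Hence (I) and (II) hold at $j=0$ for large $K$. ∎

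**Theorem 2 (Graph-bandlimited tasks).** Under Assumption 3, with probability tending to one, the following hold simultaneously for all $r\in[h,1]$, $M$, $E$, $\kappa$ and $0<\mu\le1/2$.

(a) We have $\gamma^\star\le C_p\,r^{cp^{1/D}}$. Under Assumption 1, every sequence of admissible matrices has

$$
p_{\rm eff}\ge c_p\,r^{-D}\mu^{C/p^{1/D}} .
$$

(b) If $r\ge C_ph$, then $\gamma^\star\ge c_p\,r^{Cp^{1/D}}$. If also $\mu\le c_p\,r^{Cp^{1/D}}$, the matrix (4) has $p_{\rm eff}\le2p$ in the reference model.

*Proof.* (a) By Lemma 1, it suffices to show that

$$
N(\varepsilon)\ge c_p\,r^{-D}\varepsilon^{D/(m-1)},\qquad0<\varepsilon\le1. \tag{14}
$$

Put $\rho=R'r\varepsilon^{-1/(m-1)}$, with a constant $R'\ge R$ to be chosen. If $\rho>\rho_0$, then (14) follows from $N(\varepsilon)\ge1$. Otherwise, let $j\le j'$ be the last indices with $\rho_j\ge\rho$ and $\rho_{j'}\ge Rr$.

Let $f$ lie in the span of the eigenvectors with eigenvalue at most $\rho_j^{-2}$. By Lemma 5, this span has dimension at least $c_p\rho^{-D}$. Write $f=e^{-t\mathcal L}g$, where $t=\sum_{j\le i<j'}\rho_i^2\le2\rho_j^2$. Then $\|g\|_2\le e^2\|f\|_2$. Iterating (11) gives

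$$
\operatorname{dist}(f^{[j']},U_{j'})\le(\rho_{j'}/\rho_j)^{m-1}\|g^{[j]}\| .
$$

If the center $z$ lies in a cell $Q$, the pieces owned by $Q^+$ are within $Cr$ of it. Since $Rr\le\rho_{j'}\le C_pr$,

$$
\delta_{Q^+}(f)\le C_pKr^D(r/\rho)^{2m-2}\|g^{[j]}\|^2 .
$$

Average over $z\in Q$ and sum over cells. By Fubini's theorem, $\int_{\mathbb T^D}\|g^{[j]}\|^2dz\le C\|g\|_2^2/K$. Therefore

$$
\mathcal M(f)\le C_p(r/\rho)^{2m-2}\|f\|_2^2\le\varepsilon^2\|f\|_2^2
$$

for large $R'$. This proves (14).

(b) Take $z$ at the center of a cell $Q$. Let $j$ be the first index with $\rho_j\le1/(4q)$, so that $\rho_j\ge c_pr$. When $r\ge C_ph$, Lemma 6 applies at all earlier indices.

Every $u\in\mathcal R(U)$ equals $e^{-t\mathcal L}u_0$, where $t=\sum_{i<j}\rho_i^2$, $u_0\in\mathcal R(U)$ and $\|u_0\|_2\ge\|u\|_2$. The cube $z+\rho_j[-1,1]^D$ is covered by pieces owned by agents in $Q$. Iterating (12) and using the last claim of Lemma 6 gives

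$$
\|u\|_Q^2\ge c_p\,r^{2n+D}\|u\|_2^2 .
$$

Combine this with (10), which holds for any subspace. For every $f$ and every pair $S=Q\cup Q'$,

$$
\|v_Q-v_{Q'}\|_2^2\le C_p\,r^{-2n-D}\delta_S(f).
$$

Join each of the $q^D$ cells to one fixed cell by a path of at most $Dq$ steps. With (3), this yields

$$
\min_{u\in\mathcal R(U)}\|f-u\|_2^2\le C_p\,r^{-2n-2D-1}f^{\mathsf T}(I-B_0)f ,
$$

which is the claimed bound on the gap. Lemma 2 and the rank bound in (3) then give

$$
p_{\rm eff}\le p+1/K+C_p\,\mu\,r^{-2n-3D-1}.
$$

This is at most $2p$ in the stated range of $\mu$. ∎

### 4.4 Performance of Coefficient Diffusion

The last result needs no smoothness of $U$, and the local minimizers need not satisfy the constraint.

**Theorem 3 (Performance of Algorithm 1).** Let $U$ be arbitrary, and let every cell contain at least $p$ agents. Consider the reference model with arbitrary $w_k^o$, $E=1$ and $\mu\le q^{-D}$. Then Algorithm 1 satisfies $\mathbb E\boldsymbol w_i\to w^\star$ and

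$$
p_{\rm eff}\le p\,\big(1+C\sqrt\mu\,r^{-D-1}\big)^2 .
$$

*Proof.* We use a primal-dual energy of the type found in [19]. Put $\nu=q^D$, and let $\mathcal U_Q$ collect the rows of $\mathcal U$ in $Q$. Define

$$
\mathcal Z=\sqrt\nu\,\mathrm{diag}\{\mathcal U_Q\},\qquad\mathcal H=\mathcal Z^{\mathsf T}\mathcal Z,\qquad\mathcal V=\nu^{-1/2}\,\mathbb 1_\nu\otimes I_{pM}.
$$

Then $\mathcal Z\mathcal V=\mathcal U$, $\mathcal H\preceq\nu I$, and $\operatorname{Tr}\mathcal H=\nu pM$. The matrix $\Lambda=(W^{-1}-I)\otimes I$ is positive semidefinite with kernel $\mathcal R(\mathcal V)$. Its other eigenvalues are at least $cr^2$.

Let $e_i$ and $\tilde\psi_i$ stack the deviations of $\boldsymbol\vartheta_{Q,i}$ and $\boldsymbol\psi_{Q,i}$ from $\mathcal U^{\mathsf T}w^\star$, divided by $\sqrt\nu$. Then $\boldsymbol w_i-w^\star=\mathcal Ze_i$. With $w^o=\mathrm{col}\{w_k^o\}$, put

$$
y_i=\tilde\psi_i-e_i-\mu\mathcal Z^{\mathsf T}(w^o-w^\star).
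$$

Writing $v_i$ for the centered data, the algorithm becomes

$$
e_i+y_i=(I-\mu\mathcal H)e_{i-1}+\mu\mathcal Z^{\mathsf T}v_i,\qquad y_i-y_{i-1}=\Lambda e_i. \tag{15}
$$

Since $\mathcal U^{\mathsf T}(w^o-w^\star)=0$, we have $\mathcal V^{\mathsf T}y_i=0$ for all $i$. With $\Lambda^+$ denoting the pseudoinverse, the second relation gives

$$
2e_i^{\mathsf T}y_i=y_i^{\mathsf T}\Lambda^+y_i-y_{i-1}^{\mathsf T}\Lambda^+y_{i-1}+e_i^{\mathsf T}\Lambda e_i .
$$

Square the first relation in (15) and use $\mu\mathcal H\preceq I$. For $\mathcal E_i=\|e_i\|^2+y_i^{\mathsf T}\Lambda^+y_i$, we obtain

$$
\mathbb E\big[\mathcal E_i+e_i^{\mathsf T}\Lambda e_i+\|y_i\|^2+\mu e_{i-1}^{\mathsf T}\mathcal He_{i-1}\big]\le\mathbb E\,\mathcal E_{i-1}+\mu^2\sigma^2\nu pM. \tag{16}
$$

The matrix $\Lambda+\mu\mathcal H$ is positive definite, because $\mathcal V^{\mathsf T}\mathcal H\mathcal V=I$. Summing (16) in the absence of noise shows that $(e_i,y_i)\to0$ from every initial state with $\mathcal V^{\mathsf T}y_0=0$. The linear recursion is therefore stable on that subspace. Its mean tends to zero and its second moments converge.

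Write $e_i=\mathcal V\bar e_i+e_i^\perp$ with $\mathcal V^{\mathsf T}e_i^\perp=0$. Passing to the limit in (16) gives

$$
\lim_{i\to\infty}\mathbb E\|\mathcal Ze_i^\perp\|^2\le C\mu^2\sigma^2\nu^2pM/r^2=:s_\perp^2 .
$$

Multiplying (15) by $\mathcal V^{\mathsf T}$ gives

$$
\bar e_i=(1-\mu)\bar e_{i-1}+\mu\,\mathcal U^{\mathsf T}v_i-\mu\,\mathcal U^{\mathsf T}\mathcal Ze_{i-1}^\perp .
$$

By Minkowski's inequality, the limiting root-mean-square of $\mathcal Ze_i=\mathcal U\bar e_i+\mathcal Ze_i^\perp$ is at most

$$
\sqrt{\mu\sigma^2pM/(2-\mu)}+2s_\perp .
$$

Squaring, normalizing and using $\nu\le Cr^{-D}$ proves the claim. ∎

For a comparison, let $r\to0$ with $\mu=r^{2D+3}$. Algorithm 1 has error $1+o(1)$ times the centralized benchmark. Under the assumptions of Theorem 1 or Theorem 2, every recursion (2) exceeds the benchmark by a factor of at least $c_p\,r^{-D+C/p^{1/D}}$. For large $p$, this exponent approaches that of the number of cells in the network.

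## 5. Conclusion

For smooth and bandlimited tasks on geometric networks, diffusion with combination matrices reaches the centralized benchmark only at step-sizes $r^{\Theta(p^{1/D})}$. Bias correction, local updates, asymmetry and time variation do not change this law. Diffusing coefficients that are spread over neighboring agents replaces it with a polynomial requirement whose exponent is independent of $p$.

The lower bounds are proved for quadratic risks. The result for random graph Fourier bases is proved on the torus with $p$ fixed, and its achievability part needs $r\ge C_ph$. The exponent $2D+2$ for Algorithm 1 is not claimed to be optimal.
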